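# Averaging without dissipativity: sharp rates for multiscale diffusion samplers

Claude

*Autonomous unpublished manuscript*

**Abstract.** The samplers MultALMC and MultCDiff of Cordero-Encinar, Duncan, Reich and Akyildiz estimate the score of a diffusion path with a fast auxiliary process. Their authors proved convergence to the averaged dynamics, without a rate, for a Gaussian base distribution and a strongly log-concave target with Lipschitz score. We show that a Lipschitz score alone gives convergence in every $L^p$, at a polynomial rate. We also find the exact worst-case rate in probability. If $\ell$ is the Lipschitz constant divided by the smallest signal-to-noise ratio, the exponent is $1/2$ for $\ell\le 7+4\sqrt2$ and $8(\ell-1)/(\ell+1)^2$ otherwise. For Student's t base distributions and targets with polynomial tails, we prove convergence for both proposed fast processes and determine the exact decay exponent of the high moments of the error.

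## 1 Introduction

Sampling along a diffusion path requires the scores of the intermediate distributions, which are expectations under a denoising posterior. Cordero-Encinar et al. (2025), henceforth CDRA, run a diffusion for this posterior on a time scale $\varepsilon\ll1$ alongside the sampler. Their Theorem 4.1 states that the slow component converges in $L^p$, uniformly on a finite time interval, to the dynamics driven by the exact score.

That theorem assumes strong log-concavity and a Gaussian base, and CDRA leave the removal of each assumption open. The difficulty is that the fast process may then have no spectral gap. For a general smooth target, its potential can have arbitrarily deep wells arbitrarily far away, so drift conditions at infinity fail as well.

This paper treats both questions.

- We remove strong convexity, put no other assumption in its place, and obtain a polynomial rate in every $L^p$ (Theorem 3.1).
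- We determine the worst-case exponent over all targets with $L$-Lipschitz score. It drops below the classical value $1/2$ at an explicit threshold (Theorem 3.2).
- We prove averaging for the Student's t base, with upper and lower bounds that quantify the gain from the modified Itô diffusion (Theorem 3.3).

## 2 Background and related work

### 2.1 Diffusion paths

Let $\pi\propto e^{-V}$ be the target on $\mathbb R^d$ and $\nu\propto e^{-W}$ the base distribution. We take $W(u)=|u|^2/2$ (Gaussian) or $W(u)=\frac{\alpha+d}{2}\log(1+|u|^2/\alpha)$ with $\alpha>0$ (Student's t). For a schedule $\lambda_t$, set

$$U(t,x,y)=V\Big(\frac{y}{\sqrt{\lambda_t}}\Big)+W\Big(\frac{x-y}{\sqrt{1-\lambda_t}}\Big).\tag{1}$$

The diffusion path is $\mu_t(x)\propto\int e^{-U}dy$, and the denoising posterior is proportional to $e^{-U(t,x,\cdot)}$.

### 2.2 Multiscale dynamics and stochastic averaging

Let $Z$ be the position $X$, or the pair of position and velocity. All the samplers of CDRA have the form

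$$
\begin{aligned}
dZ_t&=\big(A_tZ_t+G\,b(t,Z_t,Y_t)\big)dt+G\Sigma\,dB_t,\\
dY_t&=-\frac{1-\varsigma}{\varepsilon}\,a\nabla_yU\,dt+\sqrt{2a/\varepsilon}\;d\tilde B_t,\qquad a=e^{\varsigma U},
\end{aligned}\tag{2}
$$

with $a$ and $U$ evaluated at $(t,Z_t,Y_t)$. Here $B,\tilde B$ are independent Brownian motions, $A_t$ is bounded, and $\Sigma$ is constant and invertible. The matrix $G$ is $I$ in the overdamped case and $(0,I)^\top$ in the underdamped case. The initial point $(z_0,y_0)$ is arbitrary.

- **MultALMC.** The potential $U$ is (1). The drift is $b=-\nabla_xU$ while $\lambda_t$ is below a threshold $\tilde\lambda$, and afterwards $b=-\nabla_xU-\nabla_yU=-\lambda_t^{-1/2}\nabla V(y/\sqrt{\lambda_t})$. Langevin fast dynamics corresponds to $\varsigma=0$. For the Student's t base, $\varsigma=1/(\alpha+d)$ gives the modified Itô diffusion of He et al. (2024).
- **MultCDiff.** Here $\varsigma=0$, $U=V(y)+\frac{\omega_t}{2}|y-H_tz|^2$ and $b=\varkappa_ty$. The deterministic coefficients $\omega_t>0$, $H_t$ and $\varkappa_t$ are smooth.

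Put $\rho_{t,z}\propto e^{-U(t,z,\cdot)}$ and $\bar b(t,z)=\rho_{t,z}(b)$. For MultALMC, $\bar b=\nabla\log\mu_t$. The averaged process $\bar Z$ solves the first equation of (2) with $\bar b$ in place of $b$, using the same $B$ and $z_0$. We study

$$D_\varepsilon=\sup_{t\le T}|Z_t-\bar Z_t|,\qquad 0<\varepsilon\le1/2.$$

The interval $[0,T]$ excludes the singular endpoints of the path. For MultALMC we clip the schedule away from $0$ and $1$, as CDRA do in their proof. In their final Langevin phase, $Z$ and $\bar Z$ solve the same Lipschitz equation, which changes the error by at most a constant factor. For MultCDiff, $T$ is any time before the end of the reverse diffusion. The coefficient bounds used in CDRA's proof need this restriction too.

### 2.3 Related work

**Averaging under drift conditions.** CDRA apply the theorem of Liu et al. (2020) for contractive fast dynamics. Sun et al. (2025) prove averaging when contraction holds only at large distances, and Su and Wang (2026) obtain rates through exponential contraction. The Poisson equation method (Pardoux and Veretennikov, 2003; Röckner and Xie, 2021) reaches strong order $1/2$ under a recurrence condition on the fast drift. Xie and Zhang (2026) allow polynomial mixing, but they bound weak errors and assume moments of all orders uniformly in $\varepsilon$. Theorem 3.1 assumes no drift, mixing or moment condition.

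**Averaging under functional inequalities.** Legoll et al. (2017) obtain order $1/2$ for reversible systems under a uniform Poincaré inequality. The closest work in method is Pepin (2017). It decouples the two components by Girsanov's theorem and follows the entropy of the conditional law of the fast variable, assuming dissipativity and Poincaré and log-Sobolev inequalities. We use versions of both ideas. These assumptions can fail in our setting, and by Theorem 3.2 so can order $1/2$.

**Other tools.** Lemma A.1 is a conditional $L^q$ form of the Feynman–Kac bound with a moving reference measure of Jara and Menezes (2018). Lemma A.2 combines the path method of Holley et al. (1989) with a Bernstein-type eigenvalue bound as in Lezaud (2001). Localisation to a compact space is used for annealing by Fournier and Tardif (2021). For a single slowly mixing process, see Cattiaux and Guillin (2008) for deviation bounds and Brešar and Mijatović (2024) for lower bounds by submartingales.

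## 3 Theoretical guarantees

Constants $c,C>0$ never depend on $\varepsilon$. For MultALMC we always assume the following.

**A1.** The schedule $\lambda:[0,T]\to(0,1)$ is non-decreasing and absolutely continuous.

### 3.1 Gaussian diffusions

This subsection covers MultCDiff and MultALMC with Gaussian base and $\varsigma=0$, both overdamped and underdamped.

**A2.** The function $e^{-V}$ is integrable and $\nabla V$ is $L$-Lipschitz.

**Theorem 3.1.** *Under A2, system (2) and its averaged equation have unique strong solutions. For every $p>0$ there are $c,C>0$ such that*

$$\mathbb E\,D_\varepsilon^p\le C\varepsilon^{c}.$$

To state the sharp rate, let $\omega_t=\lambda_t/(1-\lambda_t)$ for MultALMC. For either sampler, set $\omega=\min_{t\le T}\omega_t$ and $\ell=L/\omega$, and define

$$
\kappa_*(\ell)=\begin{cases}\dfrac12,&\ell\le7+4\sqrt2,\\[2mm] \dfrac{8(\ell-1)}{(\ell+1)^2},&\ell>7+4\sqrt2.\end{cases}
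$$

**Theorem 3.2.**

*(a) Under A2, for every $\kappa<\kappa_*(\ell)$ there are $c,C>0$ such that*

$$\mathbb P(D_\varepsilon>\varepsilon^\kappa)\le C\varepsilon^c.\tag{3}$$

*(b) Assume A2 and let $F(y)=V(y)+\omega|y|^2/2$. Suppose that for some $\theta\in(0,1]$ and $C_0\ge0$,*

$$\theta F(uy)\le F(y)+C_0(1+|y|)\qquad\text{for all }y\in\mathbb R^d,\ u\in[0,1].\tag{4}$$

*Then (3) holds for every $\kappa<\min(\theta,1/2)$.*

*(c) Consider overdamped MultALMC, with any dimension, schedule, initial point and $L>0$. For every $\kappa>\kappa_*(\ell)$ there is a target satisfying A2, independent of $\varepsilon$, such that*

$$\limsup_{\varepsilon\to0}\mathbb P(D_\varepsilon>\varepsilon^\kappa)\ge\tfrac12 .$$

The proofs are in Appendix B. Condition (4) holds with $\theta=1$ whenever $V$ is within $O(1+|y|)$ of a function that is non-decreasing along rays. This includes smooth log-concave targets, all finite Gaussian mixtures, and all $V$ of at most linear growth.

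The smaller exponent comes from remote wells. A well at energy $u$ behind a pass at energy $s$ is unlikely to be visited when $s>\log(1/\varepsilon)$, yet it contributes about $e^{-u}$ to the score. This produces an error of about $\varepsilon^{u/s}$. Lemma B.1 gives the smallest ratio $u/s$ that smoothness allows.

### 3.2 Heavy-tailed diffusions

Now consider overdamped or underdamped MultALMC with the Student's t base. Write $\langle y\rangle=(1+|y|^2)^{1/2}$.

**A3.** $V\in C^2$, and for some $\beta>0$ the function $V(y)-(\beta+d)\log\langle y\rangle$ is bounded. Moreover $|\nabla^jV(y)|\le C\langle y\rangle^{-j}$ for $j=1,2$.

Put $k=\alpha+\beta+d$ and

$$
\gamma=\begin{cases}k/2&\text{for Langevin fast dynamics},\\ k(\alpha+d)/(\alpha-\beta)&\text{for the modified Itô diffusion with }\beta<\alpha,\\ \infty&\text{for the modified Itô diffusion with }\beta\ge\alpha.\end{cases}
$$

Let $\kappa_\gamma=\min\{1/2,\gamma/(1+\gamma)\}$, with $\kappa_\infty=1/2$. In particular $\kappa_\gamma=1/2$ whenever $d\ge2$.

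**Theorem 3.3.** *Assume A3.*

*(a) System (2) and its averaged equation have unique non-explosive strong solutions, and for every $p>0$,*

$$\mathbb E\,D_\varepsilon^p\le\varepsilon^{\min(p\kappa_\gamma,\,\gamma)-o(1)}\qquad(\varepsilon\to0).$$

*(b) Suppose also that $\gamma<\infty$, $\limsup_{|y|\to\infty}y\cdot\nabla V(y)\le\beta+d$ and $\bar b(0,z_0)\ne0$. Then $\mathbb E D_\varepsilon^p\ge\varepsilon^{\gamma+o(1)}$ for every $p>0$. Hence*

$$\mathbb E\,D_\varepsilon^p=\varepsilon^{\gamma+o(1)}\qquad\text{for all }p\ge\gamma/\kappa_\gamma.$$

The proof is in Appendix C. Finite mixtures of multivariate Student's t laws satisfy all the conditions on $V$, with $\beta$ the smallest number of degrees of freedom.

Under the hypotheses of (b) and for $d\ge2$, Langevin fast dynamics satisfies $\|D_\varepsilon\|_{L^p}\le\varepsilon^{1/2-o(1)}$ if and only if $p\le\alpha+\beta+d$. The modified Itô diffusion more than doubles this range, and covers every $p$ when $\alpha\le\beta$.

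## 4 Discussion

Averaging for these samplers needs neither convexity nor a spectral gap. Remote wells and heavy tails affect only its speed.

The results concern continuous time and a fixed horizon. Their constants can be exponentially large in the dimension, the horizon and the barrier heights, so they do not imply polynomial-time sampling. The rates are sharp at the level of exponents only. For the Gaussian base, we have not determined the best exponent in $L^p$. For the Student's t base, we prove no matching lower bound when $p<\gamma/\kappa_\gamma$.

## A Preliminaries

Assumption A3 implies A2 for some $L$. Under A2, Taylor's formula and Jensen's inequality give $\int_{|u-y|\le1}e^{-V(u)}du\ge ce^{-V(y)}$. Hence $V\to\infty$ at infinity, and $V$ has a minimiser $y^\star$. We normalise $V(y^\star)=0$, which at most rescales $\varepsilon$. Then $U\ge0$, $a\ge1$ and $\int e^{-U}dy\le C$.

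Throughout, write

$$\Lambda=\log(1/\varepsilon),\qquad h=b-\bar b,\qquad I_t=\int_0^th(u,Z_u,Y_u)\,du.$$

Suppose that up to time $t$ both $Z$ and $\bar Z$ stay in a ball on which $|\nabla_z\bar b|\le l$. Subtracting their equations and using Grönwall's lemma gives

$$\frac{\sup_{u\le t}|I_u|}{C(1+l)}\le\sup_{u\le t}|Z_u-\bar Z_u|\le e^{C(1+l)}\sup_{u\le t}|I_u|.\tag{5}$$

### A.1 A flattened system

We cap the fast potential at a level $s$ that the process is unlikely to reach. The construction uses large parameters $r,s,R,N$ with the following properties, which hold in each application below.

1. $r\ge|z_0|+1$, $R\ge2|y_0|+4$ and $(2R)^de^{-s}\le1$.
2. $U\ge s+2$ whenever $|z|\le r$ and $|y|\ge R/2$.
3. If $|z-z_0|\le1$ and $|y-y_0|\le2$, then $a\le C$, $|\nabla_yU|+|A_tz|+|b|\le CN$, and $U\le U_0$, where $U_0\le s-1$.

Fix a smooth concave non-decreasing $\psi$ with $\psi(u)=u$ for $u\le0$ and $\psi(u)=1$ for $u\ge2$. Set $\tilde U=s+\psi(U-s)$ and $\tilde a=e^{\varsigma\tilde U}$. Then

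$$\min(U,s)\le\tilde U\le\min(U,s+1).$$

For $|z|\le r$, the function $\tilde U$ is constant near the boundary of $[-R,R]^d$. We identify this cube with a torus $\mathbb T$. On $\mathbb T$ define

$$\tilde\rho=\tilde\rho_{t,z}\propto e^{-\tilde U},\qquad \mathcal E(g)=\tilde\rho(\tilde a|\nabla g|^2).$$

Under a measure $\mathbb Q$, let $Z$ solve the first equation of (2) with $b=0$. Let $Y$ solve the second equation on $\mathbb T$, with $\tilde U,\tilde a$ in place of $U,a$, up to the time $\zeta$ defined by

$$\zeta=T\wedge\inf\{t:|Z_t|\ge r\},\qquad \xi=\inf\{t\le\zeta:\tilde U(t,Z_t,Y_t)\ge s\}.$$

We use $\inf\emptyset=\infty$. Under $\mathbb Q$, the process $Z$ is independent of $\tilde B$. Let

$$M=\exp\Big(\int_0^\zeta\Sigma^{-1}b\cdot dB-\frac12\int_0^\zeta|\Sigma^{-1}b|^2dt\Big).$$

The integrand is bounded. By Girsanov's theorem and local uniqueness, the process under $M\mathbb Q$ has the law of (2) up to time $\zeta\wedge\xi$.

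Let $t_0=\varepsilon N^{-2}$, and let $\Omega_0$ be the event that $|Z_t-z_0|+|Y_t-y_0|<1$ on $[0,t_0]$. Up to $t_0$, and until this neighbourhood is left, the drift displacement is $O(1/N)$ and the quadratic variation is $O(N^{-2})$. Thus $\mathbb P(\Omega_0^c)\le Ce^{-cN^2}$. For $q\ge2$ and any event $E$ determined by the path up to $\zeta\wedge\xi$, it follows that

$$\mathbb P(E)\le Ce^{-cN^2}+\Big(\mathbb E_{\mathbb Q}\big[1_{\Omega_0}e^{2q^2\int_0^\zeta|\Sigma^{-1}b|^2dt}\big]\Big)^{\frac1{2q}}\,\mathbb Q(E\cap\Omega_0)^{1-\frac1q}.\tag{6}$$

Here we used Hölder's inequality, and then Cauchy–Schwarz against the exponential martingale of $2q\Sigma^{-1}b$. On $\Omega_0$, the integral of $|b|^2$ over $[0,t_0]$ is at most $C$.

### A.2 Exponential moments and exit probabilities

Let $\mathcal A$ be $\partial_t$ plus the generator of $Z$ under $\mathbb Q$. Define

$$J=|\mathcal A\tilde U|+|\Sigma^\top G^\top\nabla_z\tilde U|^2,\qquad K=\operatorname*{ess\,sup}_{s-1\le U\le s}a\big(|\nabla_yU|^2+|\nabla_y^2U|\big).$$

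Suprema are restricted to $|z|\le r$ and $y\in\mathbb T$.

**Lemma A.1.** *Let $q\ge2$ and let $\Phi(t,z,y)$ be bounded and measurable. Suppose that a deterministic integrable $\Xi\ge0$ satisfies*

$$\tilde\rho\big((q\Phi+q^2J)g^2\big)-\frac2\varepsilon\mathcal E(g)\le\Xi_t\,\tilde\rho(g^2)\tag{7}$$

*for almost every $t$, all $|z|\le r$ and all $g\in H^1(\mathbb T)$. Put $\Upsilon=CN^d\exp(U_0+\int_0^T\Xi_t\,dt)$. Then*

$$\mathbb E_{\mathbb Q}\Big[1_{\Omega_0}\exp\int_{t_0}^{t\wedge\zeta}\Phi(u,Z_u,Y_u)\,du\Big]\le\Upsilon,\qquad t_0\le t\le T.\tag{8}$$

*If (7) holds with $\Phi=0$, then also*

$$\mathbb Q(\Omega_0,\ \xi\le\zeta)\le\Upsilon\Big(\frac K\varepsilon+\int_0^T\|J_t\|_\infty dt\Big)\big(R^de^{-s}\big)^{1-1/q}.\tag{9}$$

*Proof.* Condition on the path of $Z$, and restrict to paths with $|Z-z_0|\le1$ on $[0,t_0]$.

We use the following bound of Aronson (1968). If $C^{-1}\le a\le C$ and $|v|\le C$ are measurable, the fundamental solution of $\partial_tf=\nabla\cdot(a\nabla f+fv)$ on $\mathbb R^d$ is at most $C't^{-d/2}$ for $t\le1$. The constant $C'$ depends only on $C$ and $d$.

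Apply this to $Y$ killed on leaving the unit ball around $y_0$, with space rescaled by $N$ and time by $1/t_0$. By property 3, the conditional law of $Y_{t_0}$ restricted to $\Omega_0$ is dominated by $\mathsf p_{t_0}(y)=CN^d\varphi(y-y_0)$. Here $\varphi$ is a fixed smooth bump supported in the ball of radius $2$.

On $[t_0,\zeta]\times\mathbb T$, solve

$$\partial_t\mathsf p=\varepsilon^{-1}\nabla\cdot\big(\tilde ae^{-\tilde U}\nabla(\mathsf pe^{\tilde U})\big)+\Phi\mathsf p,$$

with coefficients evaluated at $(t,Z_t)$. In non-divergence form the coefficients are bounded, and the leading one is continuous and elliptic. So $\mathsf p$ is non-negative, bounded and adapted to $Z$, and $\partial_t\mathsf p,\nabla^2\mathsf p$ are integrable to every power. By the Feynman–Kac formula, $\mathsf p_t$ dominates the conditional law of $Y_t$ weighted by $1_{\Omega_0}\exp\int_{t_0}^t\Phi$.

Let $f=\mathsf pe^{\tilde U}$ and

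$$\mathcal H_t=\int_{\mathbb T}f^qe^{-\tilde U}dy=\int_{\mathbb T}\mathsf p^qe^{(q-1)\tilde U}dy.$$

Since $\mathsf p$ is absolutely continuous in time, Itô's formula and integration by parts bound the drift of $\mathcal H$ by

$$\int_{\mathbb T}\Big[(q\Phi+q^2J)f^q-\frac{4(q-1)}{q\varepsilon}\,\tilde a\,|\nabla f^{q/2}|^2\Big]e^{-\tilde U}dy\le\Xi_t\mathcal H_t.$$

The last inequality is (7) with $g=f^{q/2}$. Thus $e^{-\int\Xi}\mathcal H$, stopped at $\zeta$, is a non-negative local supermartingale. As $\mathcal H_{t_0}\le(CN^de^{U_0})^q$, we get $\mathbb E_{\mathbb Q}\mathcal H_{t\wedge\zeta}^{1/q}\le\Upsilon$.

For any set $\mathcal S\subset\mathbb T$, Hölder's inequality gives

$$\int_{\mathcal S}\mathsf p_t\,dy\le\mathcal H_t^{1/q}\Big(\int_{\mathcal S}e^{-\tilde U}dy\Big)^{1-1/q}.\tag{10}$$

Since $\int_{\mathbb T}e^{-\tilde U}\le\int e^{-U}+(2R)^de^{-s}\le C$, taking $\mathcal S=\mathbb T$ proves (8).

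For (9), take a smooth non-decreasing $\chi$ equal to $0$ on $(-\infty,-1]$ and $1$ on $[0,\infty)$. On $\Omega_0$, the process $\chi(\tilde U-s)$ is $0$ at time $t_0$ and $1$ at time $\xi$. Its drift is at most $C(K/\varepsilon+\|J_t\|_\infty)$ and vanishes outside $\mathcal S=\{s-1\le U\le s\}$. Itô's formula applies to this function, which is $C^{1,1}$ in $y$, by mollification, because $Y_t$ has a conditional density. Take expectations at $\zeta\wedge\xi$, and use (10) with $\int_{\mathcal S}e^{-\tilde U}\le CR^de^{-s}$. ∎

The next lemma verifies (7). Fix $(t,z)$, and for $y$ in the cube with $|y|\ge1$ put

$$w(y)=\int_1^\infty e^{-\tilde U(uy)}\,1\{uy\in[-R,R]^d\}\,u^{d-1}du.$$

With the supremum in $\tau$ and the integral in $S$ taken over such $y$, define

$$\Theta=\Big(1+\sup_{|y|=1}w\Big)\exp\Big(\sup_{|y|\le1}U\Big),$$

$$\tau=C\Big(\Theta+\log R\,\sup\frac{|y|^2we^{\tilde U}}{\tilde a}\Big),\qquad S=C\Theta\Big(1+\int\frac{|y|^2w^2e^{\tilde U}}{\tilde a}\,dy\Big).$$

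**Lemma A.2.** *For $C=C(d)$ large enough, every $\Phi$ with $\varepsilon\tau\|\Phi\|_\infty\le1$ satisfies*

$$\tilde\rho(\Phi g^2)-\frac1\varepsilon\mathcal E(g)\le\big(\tilde\rho(\Phi)+\varepsilon S\|\Phi\|_\infty^2\big)\,\tilde\rho(g^2)\qquad\text{for all }g\in H^1(\mathbb T).$$

*Proof.* We may take $g$ smooth. Let $\hat g=g$ on the unit ball and $\hat g(y)=g(y/|y|)$ outside it. Let $g_1$ be the Lebesgue mean of $g$ on that ball. The Poincaré and trace inequalities on the ball give $\tilde\rho((\hat g-g_1)^2)\le C\Theta\mathcal E(g)$.

For a unit vector $e$ and $u\ge1$,

$$|g(ue)-g(e)|\le\int_1^u|\nabla g(ve)|\,dv,\qquad |g(ue)-g(e)|^2\le\log u\int_1^u|\nabla g(ve)|^2v\,dv.$$

Integrating in polar coordinates and exchanging the two radial integrals gives

$$
\begin{aligned}
\int|g-\hat g|\,e^{-\tilde U}dy&\le\int_{|y|\ge1}|\nabla g|\,|y|\,w\,dy,\\
\int|g-\hat g|^2e^{-\tilde U}dy&\le\log(\sqrt dR)\int_{|y|\ge1}|\nabla g|^2|y|^2w\,dy.
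\end{aligned}
$$

Apply Cauchy–Schwarz to the first bound and use $\int_{\mathbb T}e^{-\tilde U}\ge c/\Theta$. For $g_0=g-\tilde\rho(g)$ we obtain

$$(\tilde\rho|g_0|)^2\le\tfrac S8\,\mathcal E(g),\qquad \tilde\rho(g_0^2)\le\tfrac\tau4\,\mathcal E(g).$$

Normalise $\tilde\rho(g^2)=1$ and let $\Phi_0=\Phi-\tilde\rho(\Phi)$. Then

$$\tilde\rho(\Phi_0g^2)=2\tilde\rho(g)\,\tilde\rho(\Phi_0g_0)+\tilde\rho(\Phi_0g_0^2)\le\|\Phi\|_\infty\sqrt{2S\mathcal E(g)}+\tfrac\tau2\|\Phi\|_\infty\mathcal E(g).$$

By Young's inequality and the hypothesis, this is at most $\varepsilon S\|\Phi\|_\infty^2+\mathcal E(g)/\varepsilon$. ∎

## B Gaussian diffusions: proofs

The coefficients of (2) are globally Lipschitz, so the system is well posed. After rescaling $y$ by a factor bounded above and below, both samplers have $U=V(y)+\frac{\omega_t}2|y-H_tz|^2$ with $H_t$ bounded. Since $0\le V\le\frac L2|y-y^\star|^2$, we have

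$$
\begin{gathered}
c|y|^2-C|z|^2\le U\le C(1+|z|^2+|y|^2),\qquad |\nabla_y^2U|\le C,\\
|b|+|\nabla_yU|\le C(1+|z|+|y|),\qquad J\le j_t(1+|z|^2+|y|^2).
\end{gathered}\tag{11}
$$

Here $j_t=C(1+|\dot\lambda_t|)$ for MultALMC and $j_t=C$ for MultCDiff. In both cases $j$ is integrable.

The bounds on $U$ give $\rho_{t,z}(e^{c|y|^2/2})\le e^{C(1+|z|^2)}$. Also, $\bar b$ is linear in $z$ and the mean of $\rho_{t,z}$, and the derivative of that mean is a covariance. Jensen's inequality therefore yields

$$\rho_{t,z}(|y|^2)+|\bar b|^2+|\nabla_z\bar b|\le C(1+|z|^2).\tag{12}$$

So $\bar Z$ exists uniquely, and $\mathbb P(\sup_t|\bar Z_t|>u)\le Ce^{-cu^2}$.

### B.1 Smoothness limits the barriers

Let $\theta(\ell)=1$ for $\ell\le3$ and $\theta(\ell)=8(\ell-1)/(\ell+1)^2$ for $\ell\ge3$. This function is non-increasing and $\theta(7+4\sqrt2)=1/2$. Thus $\kappa_*(\ell)=\min(\theta(\ell),1/2)$.

**Lemma B.1.** *Under A2, condition (4) holds with $\theta=\theta(\ell)$ and $C_0$ depending only on $L$ and $|y^\star|$.*

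*Proof.* Replacing $V$ by $V(y^\star+\cdot)$ changes $F$ by $O(1+|y|)$, so we may assume $y^\star=0$. Increasing $L$ if needed, we may also assume $\ell\ge3$.

Fix a unit vector $e$ and let $f(u)=F(ue)/\omega$. Then $f(0)=f'(0)=0$ and $-(\ell-1)\le f''\le\ell+1$.

Suppose that $0<u_1<u_2$ and $Q=f(u_1)/f(u_2)>1$. We must show $Q\le1/\theta(\ell)$. Replace $u_2$ by a minimiser of $f$ on $[u_1,\infty)$, and then $u_1$ by a maximiser of $f$ on $[0,u_2]$. This does not decrease $Q$, and both points are now critical.

Between two critical points, the positive and negative parts of $f'$ each lie under a triangle whose sides have absolute slopes $\ell-1$ and $\ell+1$. Computing its area gives

$$f(u_1)\le\frac{\ell^2-1}{4\ell}u_1^2,\qquad f(u_1)-f(u_2)\le\frac{\ell^2-1}{4\ell}(u_2-u_1)^2.$$

The function $f(u)-u^2/2$ is non-negative on $\mathbb R$. Its derivative is $\ell$-Lipschitz and equals $-u_2$ at $u_2$. Its value there is therefore at least $u_2^2/(2\ell)$, so $f(u_2)\ge\frac{\ell+1}{2\ell}u_2^2$.

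Add the square roots of the two displayed inequalities and divide by $\sqrt{f(u_2)}$:

$$1\le\sqrt Q+\sqrt{Q-1}\le\sqrt{(\ell-1)/2}.$$

Applying $x\mapsto x+1/x$, which increases on $[1,\infty)$, gives $2\sqrt Q\le(\ell+1)/\sqrt{2(\ell-1)}$. ∎

### B.2 Upper bounds

Parts (a) and (b) of Theorem 3.2 follow from Lemma B.1 and the next proposition. Since $F\ge0$, condition (4) remains true when $\theta$ is decreased.

**Proposition B.2.** *Assume A2 and (4) with $\theta\le1/2$. For $0<\eta<\theta/4$,*

$$\mathbb P\Big(D_\varepsilon>\varepsilon^{\theta-4\eta}\ \text{ or }\ \sup_{t\le T}U(t,Z_t,Y_t)\ge(1+\eta)\Lambda\Big)\le C\varepsilon^c.$$

*The constants depend on $V$ only through $L$, $|y^\star|$, $\theta$ and $C_0$.*

*Proof.* Let $\delta\in(0,1)$ be a small constant, chosen last. Take

$$s=(1+\eta)\Lambda,\qquad r=\delta\sqrt\Lambda,\qquad R=C\sqrt\Lambda,\qquad N=\Lambda,$$

with $C$ large. Write $x\lesssim x'$ if $x\le\varepsilon^{-C\delta}x'$ for all small $\varepsilon$, with $C$ independent of $\delta$. This notation absorbs powers of $\Lambda$ and factors $e^{Cr^2}$. All bounds below are uniform in $t$ and $|z|\le r$.

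*Step 1: the flattened measure.* On the cube, $|e^{-\tilde U}-e^{-U}|\le e^{-s}$. Outside the cube, $\int(1+|y|^2)e^{-U}\le e^{-s}$ by the choice of $R$. Both normalising constants are at least $e^{-C(1+r^2)}$. Hence $\int(1+|y|^2)|\tilde\rho-\rho|\lesssim\varepsilon^{1+\eta}$. For small $\delta$, this and (12) give

$$|\tilde\rho(h)|\le\varepsilon,\qquad\tilde\rho(|y|^2)\le C(1+r^2).\tag{13}$$

Condition (4) persists when $\omega$ is increased to $\omega_t$. On the cube, the terms of $U$ involving $z$ are $O(rR)=O(\delta\Lambda)$. So for $u\ge1$ with $uy$ in the cube, $U(uy)\ge\theta U(y)-C\delta\Lambda$. It follows that $\tilde U(uy)\ge\theta\tilde U(y)-C\delta\Lambda$.

Thus $w\lesssim e^{-\theta\tilde U}$ and $\Theta\lesssim1$. Since $\tilde U\le s+1$,

$$\varepsilon\tau\lesssim\varepsilon e^{(1-\theta)s}\le\varepsilon^{\theta-\eta},\qquad \varepsilon S\lesssim\varepsilon e^{(1-2\theta)s}\le\varepsilon^{2\theta-\eta}.\tag{14}$$

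*Step 2: verification of (7).* Let $q=4/\eta$. Let $\Phi$ be one of

$$0,\qquad 8|\Sigma^{-1}b|^2,\qquad\pm\varepsilon^{2\eta-\theta}h_i\quad(1\le i\le d).$$

Since $|b|+|h|\le C\sqrt\Lambda$, (14) shows that $\varepsilon\tau\|q\Phi\|_\infty$ and $\varepsilon S\|q\Phi\|_\infty^2$ tend to zero if $\delta$ is small. Lemma A.2 and (13) give

$$\tilde\rho(q\Phi g^2)-\mathcal E(g)/\varepsilon\le C(1+r^2)\,\tilde\rho(g^2).$$

At times when $j_t\le\Lambda$, we have $\|J_t\|_\infty\le C\Lambda^2$. The same argument then applies to $q^2J$, with constant $Cj_t(1+r^2)$. At other times we use $J\le Cj_t\Lambda$. Adding the bounds, (7) holds with

$$\Xi_t=Cj_t(1+r^2)+C\Lambda j_t1\{j_t>\Lambda\}.$$

As $j$ is integrable, $\int_0^T\Xi_t\,dt\le C\delta^2\Lambda+o(\Lambda)$. So $\Upsilon\lesssim1$.

*Step 3: conclusion.* By (11), $K+\int\|J_t\|_\infty dt\le C\Lambda$. Then (9) gives

$$\mathbb Q(\Omega_0,\ \xi\le\zeta)\lesssim\varepsilon^{-1+(1+\eta)(1-\eta/4)}\le\varepsilon^{\eta/2}.$$

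Apply (8) with $\Phi=\pm\varepsilon^{2\eta-\theta}h_i$ and Markov's inequality at each point of a time grid of mesh $\varepsilon$. On $[0,t_0]$ and between grid points, $I$ moves by at most $C\varepsilon\sqrt\Lambda$. Therefore

$$\mathbb Q\Big(\Omega_0,\ \sup_{t\le\zeta}|I_t|>\varepsilon^{\theta-3\eta}\Big)\le C\exp(-c\varepsilon^{-\eta}).$$

Now use (6) with exponent $2$, bounding its exponential moment by (8). We get

$$\mathbb P\Big(\xi\le\zeta\ \text{ or }\sup_{t\le\zeta\wedge\xi}|I_t|>\varepsilon^{\theta-3\eta}\Big)\lesssim\varepsilon^{\eta/4}.$$

Also $\mathbb P(\sup_t|\bar Z_t|>r-1)\le C\varepsilon^{c\delta^2}$. Outside these two events, (5) and (12) give

$$\sup_{t\le\zeta}|Z_t-\bar Z_t|\le e^{C(1+r^2)}\varepsilon^{\theta-3\eta}\le\varepsilon^{\theta-4\eta}<1$$

for small $\delta$. This forces $\zeta=T$, and the proposition follows. ∎

To pass to moments we need a tail bound at all distances.

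**Lemma B.3.** *Under A2, $\ \mathbb P\big(\sup_{t\le T}(|Z_t|+|Y_t|)>u\big)\le C\varepsilon^{-1}e^{-cu^2}$ for all $u>0$.*

*Proof.* We may take $u$ large. First work on a short time interval $\mathcal I$, starting from any point with $|z_0|,|y_0|\le u$. Take

$$r=2u,\qquad N=u,\qquad s=C_1u^2,\qquad R=C_2u,$$

with $C_2$ large in terms of $C_1$. Let $q=2$ and $\Phi\in\{0,8|\Sigma^{-1}b|^2\}$. The supremum bounds (11) give (7) with $\Xi_t=C_3j_tu^2$, where $C_3$ depends on $C_2$.

If $C_3\int_{\mathcal I}j_t\,dt\le1$, then $\Upsilon\le e^{C_4u^2}$ with $C_4$ independent of $C_1$. By (6), (8) and (9),

$$\mathbb P(\xi\le\zeta)\le Ce^{-cu^2}+C\varepsilon^{-1/2}u^Ce^{(C_4-C_1/4)u^2}.$$

Choose $C_1>4C_4$, and then $C_2$ and $C_3$.

Before $\zeta\wedge\xi$, the slow drift is $O(u)$. If $\mathcal I$ is short enough, it moves $Z$ by at most $u/2$. Reaching $|Z|=2u$ then requires a Brownian displacement of at least $u/2$. Hence, with probability at least $1-C\varepsilon^{-1}e^{-cu^2}$, both $|Z|$ and $|Y|$ stay below $C_2u$ on $\mathcal I$.

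Partition $[0,T]$ into finitely many such intervals, independently of $u$ and $\varepsilon$. Iterate with the Markov property, multiplying $u$ by $C_2$ each time. ∎

*Proof of Theorem 3.1.* Lemma B.3 and the tail bound for $\bar Z$ give $\mathbb ED_\varepsilon^{2p}\le C\Lambda^p$. Fix $0<\kappa<\kappa_*(\ell)$. By (3) and Cauchy–Schwarz,

$$\mathbb ED_\varepsilon^p\le\varepsilon^{p\kappa}+C\Lambda^{p/2}\varepsilon^{c/2}.\qquad∎$$

### B.3 Lower bounds

We prove Theorem 3.2(c). A product target decouples the coordinates of (2), so it suffices to treat $d=1$.

**The case $\kappa>1/2$.** Take $V(y)=Ly^2/2$. Then $\bar b$ is linear. Both $\nabla_yU$ and $h$ are non-zero multiples of $y-\rho_{t,x}(y)$, and $\nabla_yU=\varphi_th$ for a deterministic $\varphi$ of bounded variation. The fast equation reads

$$\int_0^T\varphi_t\,dI_t=\sqrt{2\varepsilon}\,\tilde B_T-\varepsilon(Y_T-y_0).$$

By integration by parts and (5), the left side is at most $CD_\varepsilon$ in absolute value. By Lemma B.3, $\varepsilon(Y_T-y_0)=o(\sqrt\varepsilon)$ in probability. Hence $\mathbb P(D_\varepsilon>\varepsilon^\kappa)\to1$.

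**The case $\ell>7+4\sqrt2$ and $\kappa>\theta(\ell)$.** We use an Assouad-type argument. We construct targets that differ only in wells that the fast process does not reach.

*Step 1: the targets.* Choose $\ell'\in(3,\ell)$ with $\theta(\ell')<\kappa$. Choose a small $\eta>0$ with $(1+\eta)(1+2\eta)\theta(\ell')<\kappa$. Define

$$
P(u)=\begin{cases}u^2/2,&0\le u\le\frac14,\\ \frac1{16}-\frac12(u-\frac12)^2,&\frac14\le u\le\frac34,\\ (1-u)^2/2,&\frac34\le u\le1,\end{cases}\qquad f(u)=\ell'P(u)+\frac{u^2}2.
$$

The points $u_1=\frac{\ell'}{2(\ell'-1)}$ and $u_2=\frac{\ell'}{\ell'+1}$ satisfy $\frac12<u_1<\frac34<u_2<1$, and

$$f(u_1)=\frac{\ell'(\ell'+1)}{16(\ell'-1)},\qquad f(u_2)=\frac{\ell'}{2(\ell'+1)},\qquad\frac{f(u_2)}{f(u_1)}=\theta(\ell').$$

Let $v_n=n!$. Set $V_0=0$ on $[-1,1]$, and for $n\ge2$ set

$$V_0(y)=\omega\ell'(v_n-v_{n-1})^2\,P\Big(\frac{|y|-v_{n-1}}{v_n-v_{n-1}}\Big),\qquad v_{n-1}\le|y|\le v_n.$$

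Then $V_0'$ is $\omega\ell'$-Lipschitz, and $V_0(v_nu)/v_n^2\to\omega\ell'P(u)$ uniformly on $[0,1]$.

Fix a non-zero smooth bump $\phi\ge0$ supported in $[-1,1]$. For a sequence $e=(e_n)$ of zeros and ones, let

$$V^e(y)=V_0(y)+\log(1+\delta y^2)+\delta\sum_{n\ge3}e_n\phi(y-u_2v_n).$$

For small fixed $\delta>0$, every $V^e$ satisfies A2 and has minimum $V^e(0)=0$. So (12) and Proposition B.2 hold uniformly in $e$.

Define $\varepsilon_n$ by

$$(1+2\eta)\log(1/\varepsilon_n)=\omega f(u_1)v_n^2.$$

Fix all entries of $e$ except $e_n$. Superscripts $0$ and $1$ refer to the value of $e_n$. Both systems use $\varepsilon=\varepsilon_n$ and the same Brownian motions.

*Step 2: the multiscale processes coincide.* By Proposition B.2 and the tail bound for $\bar Z$, with probability $1-o(1)$ the processes $X^0,\bar X^0,\bar X^1$ stay in $[-\sqrt{v_n},\sqrt{v_n}]$, and $U^0<(1+\eta)\log(1/\varepsilon_n)$ along $(X^0,Y^0)$.

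On the other hand, for $|x|\le\sqrt{v_n}$ and $y/\sqrt{\lambda_t}=u_1v_n$,

$$U^0(t,x,y)\ge(1-o(1))\,\omega f(u_1)v_n^2=(1+2\eta-o(1))\log(1/\varepsilon_n).$$

So on this event $Y^0_t/\sqrt{\lambda_t}$ stays below $u_1v_n$, where the two targets have the same potential. By pathwise uniqueness, $X^0=X^1$ on $[0,T]$.

*Step 3: the averaged processes differ.* Let $\bar y^0,\bar y^1$ be the two posterior means, and put $\phi_n(y)=\delta\phi(y/\sqrt{\lambda_t}-u_2v_n)$. Then

$$(1-\lambda_t)(\bar b^0-\bar b^1)=\bar y^0-\bar y^1=\frac{\rho^0\big((y-\bar y^0)(1-e^{-\phi_n})\big)}{\rho^0(e^{-\phi_n})}.$$

For $|x|\le\sqrt{v_n}$ and large $n$, (12) shows that $y-\bar y^0\ge1$ on the support of $\phi_n$. Also $\rho^0\ge ce^{-U^0}$.

Since $\omega_0=\omega$, there is $t_1>0$ with $\omega_{t_1}\le(1+\eta)\omega$. For $t\le t_1$ and $|x|\le\sqrt{v_n}$ we obtain

$$\bar b^0-\bar b^1\ge\exp\big(-(1+\eta+o(1))\,\omega f(u_2)v_n^2\big)=\varepsilon_n^{(1+\eta)(1+2\eta)\theta(\ell')+o(1)}.$$

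Subtract the two averaged equations. On the event of Step 2, (12) gives

$$\int_0^{t_1}(\bar b^0-\bar b^1)(t,\bar X^0_t)\,dt\le Cv_n\sup_t|\bar X^0_t-\bar X^1_t|.$$

Since $v_n=\varepsilon_n^{-o(1)}$, the supremum exceeds $2\varepsilon_n^\kappa$ for large $n$. As $X^0=X^1$, at least one of the two errors exceeds $\varepsilon_n^\kappa$. Thus, uniformly in the other entries of $e$,

$$\mathbb P(D^0_{\varepsilon_n}>\varepsilon_n^\kappa)+\mathbb P(D^1_{\varepsilon_n}>\varepsilon_n^\kappa)\ge1-o(1).$$

*Step 4: a single target.* Let the $e_n$ be independent fair coin flips. The average over $e$ of $\mathbb P(D^e_{\varepsilon_n}>\varepsilon_n^\kappa)$ is at least $1/2-o(1)$. By the reverse Fatou lemma, some $e$ satisfies $\limsup_n\mathbb P(D^e_{\varepsilon_n}>\varepsilon_n^\kappa)\ge1/2$. ∎

## C Heavy-tailed diffusions: proofs

Set $m=\varsigma(k+d)$. For Langevin dynamics $m=0$. For the modified Itô diffusion $2-m=(\alpha-\beta)/(\alpha+d)$. In both cases

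$$\gamma=k/(2-m)_+,\qquad m-2<k.$$

By A3,

$$e^U\asymp\langle y\rangle^{\beta+d}\langle x-y\rangle^{\alpha+d},\qquad |b|\le C\big(\langle y\rangle^{-1}+\langle x-y\rangle^{-1}\big),\qquad J\le j_t(1+|z|),\tag{15}$$

where $j_t=C(1+|\dot\lambda_t|)$. Moreover $\nabla_x\bar b=-\rho(\nabla_x^2U)+\operatorname{Cov}_\rho(\nabla_xU)$ is bounded.

So $\bar Z$ exists uniquely, and (5) holds globally. Since $b$ is bounded, $D_\varepsilon\le C$, the variable $\sup_t|Z_t|$ has Gaussian tails, and the exponential moment in (6) is bounded. Until non-explosion is proved, these statements are understood up to the explosion time.

### C.1 Upper bound

We prove Theorem 3.3(a). Take $R\ge Cr$ and $e^s=cR^{k+d}$, with $c$ small and then $C$ large. On the shell $\{s-1\le U\le s\}$ we have $|y|\asymp|x-y|\asymp R$, so $K\le CR^{m-2}$. For $\Phi=0$, (7) holds with $\Xi_t=q^2j_t(1+r)$. Hence (9) gives

$$\mathbb Q(\Omega_0,\ \xi\le\zeta)\le CN^de^{C_q(1+r)}\big(\varepsilon^{-1}R^{m-2}+1\big)R^{-k(1-1/q)}.\tag{16}$$

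*Non-explosion.* The coefficients of (2) are locally Lipschitz. Fix $\varepsilon$, and fix $q$ with $m-2<k(1-1/q)$. Letting $R\to\infty$ in (6) and (16) bounds the explosion probability by $Ce^{-cN^2}+Ce^{-cr^2}$. Now let $N,r\to\infty$.

*The flattened measure.* From now on, $N=\Lambda$, $r=\Lambda^{2/3}$, and $R$ is a fixed negative power of $\varepsilon$. The probability that $|Z|$ reaches $r$ is smaller than every power of $\varepsilon$. Write $\lesssim$ for inequality up to a factor $\varepsilon^{-o(1)}$.

By (15), on the cube $e^{\tilde U}$ and $\tilde a$ agree with $\langle y\rangle^{k+d}$ and $\langle y\rangle^m$, respectively, up to powers of $\Lambda$. Thus $w\lesssim|y|^{-k-d}$ and $\Theta\lesssim1$. Flattening changes $e^{-U}$ by at most $CR^{-k}$ in $L^1(\mathbb R^d)$. Consequently

$$\tau\lesssim R^{(2-m)_+},\qquad S\lesssim1+R^{2-m-k},\qquad|\tilde\rho(h)|\lesssim R^{-k}.\tag{17}$$

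*Deviation bound.* Fix $0\le\kappa<\kappa'<\kappa''<\kappa_\gamma$. If $m<2$, choose $R$ so that $\varepsilon R^{2-m}=\varepsilon^{\kappa''}$. Then $R^{-k}=\varepsilon^{\gamma(1-\kappa'')}\le\varepsilon^{\kappa''}$. If $m\ge2$, let $R=\varepsilon^{-n}$ for an arbitrary fixed $n\ge1$. In either case (17) gives

$$\varepsilon\tau\lesssim\varepsilon^{\kappa''},\qquad\varepsilon S\lesssim\varepsilon^{2\kappa''},\qquad|\tilde\rho(h)|\lesssim\varepsilon^{\kappa''}.$$

By Lemma A.2, for every fixed $q$ and small $\varepsilon$, (7) holds for $\Phi=\pm\varepsilon^{-\kappa'}h_i$ with $\Xi_t=1+q^2j_t(1+r)$. So $\Upsilon\lesssim1$.

The grid argument in Proposition B.2 now applies. For any fixed $c>0$, it shows that $\mathbb Q(\Omega_0,\ \sup_{t\le\zeta}|I_t|>c\varepsilon^\kappa)$ is smaller than every power of $\varepsilon$.

If $m<2$, the right side of (16) is $\lesssim\varepsilon^{-\kappa''+\gamma(1-\kappa'')(1-1/q)}$. Apply (6) and (5). Since $q$ can be arbitrarily large and $\kappa''$ arbitrarily close to $\kappa$,

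$$\mathbb P(D_\varepsilon>\varepsilon^\kappa)\le\varepsilon^{\gamma-(1+\gamma)\kappa-o(1)},\qquad0\le\kappa<\kappa_\gamma.\tag{18}$$

If $m\ge2$, take $q$ and then $n$ large in (16). The same probability is then smaller than every power of $\varepsilon$. As $D_\varepsilon\le C$, this proves the moment bound for $\gamma=\infty$.

*Moments for $\gamma<\infty$.* For $0=\kappa_0<\dots<\kappa_n<\kappa_\gamma$,

$$\mathbb ED_\varepsilon^p\le C\,\mathbb P(D_\varepsilon>1)+\sum_{i=1}^n\varepsilon^{p\kappa_{i-1}}\mathbb P(D_\varepsilon>\varepsilon^{\kappa_i})+\varepsilon^{p\kappa_n}.$$

The affine function $\kappa\mapsto p\kappa+\gamma-(1+\gamma)\kappa$ equals $\gamma$ at $0$ and is at least $p\kappa_\gamma$ at $\kappa_\gamma$. Inserting (18) and refining the partition gives the claim. ∎

### C.2 Lower bound

We prove Theorem 3.3(b), where $m<2$. The idea is that during a long excursion of $Y$, the drift $b$ almost vanishes while $\bar b$ does not.

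By continuity there are a unit vector $e$ and $r_0\in(0,T)$ such that $e\cdot\bar b\ge c$ for $t\le r_0$ and $|z-z_0|\le r_0$. Let $\sigma$ be the exit time of $(t,Z_t)$ from this region. All pointwise estimates below are for $(t,z)$ in the region. Since the slow drift is bounded there,

$$\mathbb P(\sigma\le2\Lambda^{-2})\le Ce^{-c\Lambda^2}.\tag{19}$$

*Step 1: a subharmonic function.* Fix $\eta\in(0,1)$ and put $n=k+2-m+2\eta$. We have $a\asymp\langle y\rangle^m$ and $|\nabla_yU|\le C$. By the hypothesis on $y\cdot\nabla V$, there is $R_0$ such that

$$(1-\varsigma)\,y\cdot\nabla_yU\le k+d-m+\eta\qquad\text{for }|y|\ge R_0.$$

Choose $\phi\in C^1([0,\infty))$ with $\phi'\ge\sup|\nabla_yU|$ on $[0,R_0]$ and $\phi'(u)\ge(n-2)/u$ for $u\ge R_0$, with equality for large $u$. Let

$$\Psi(y)=\int_0^{|y|}ue^{\phi(u)}du.$$

Then $\Psi\in C^2$ and $0\le\Psi\le C\langle y\rangle^n$. For the frozen generator $\mathcal L=a\Delta-(1-\varsigma)a\nabla_yU\cdot\nabla$,

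$$\mathcal L\Psi=ae^{\phi}\big(d+|y|\phi'-(1-\varsigma)\,y\cdot\nabla_yU\big)\ge\eta\,ae^\phi\ge c\langle y\rangle^{n+m-2}\ge c.$$

*Step 2: reaching a distant sphere.* Define $R$ by $R^{2-m}=\varepsilon^{-1}\Lambda^{-5}$. On $|y|\le R$ we have $\Psi\le CR^{2-m}\mathcal L\Psi$. For small $\varepsilon$, it follows that

$$\varepsilon^{-1}\mathcal L\Psi-\Lambda^4\Psi\ge c/\varepsilon\qquad\text{on }|y|\le R.$$

Let $\xi_R$ be the first time $|Y|=R$. Put $\sigma'=\sigma\wedge\xi_R\wedge\Lambda^{-2}$ and $Q=\mathbb Ee^{-\Lambda^4\sigma'}$. Itô's formula for $e^{-\Lambda^4t}\Psi(Y_t)$ gives

$$CR^nQ\ge c\,\varepsilon^{-1}\Lambda^{-4}(1-Q),\qquad\text{so}\qquad Q\ge cR^{-k-2\eta}.$$

By (19), $Q\le\mathbb P(\sigma'=\xi_R)+Ce^{-c\Lambda^2}$. Hence $\mathbb P(\sigma'=\xi_R)\ge cR^{-k-2\eta}$ for small $\varepsilon$.

*Step 3: staying far away.* On the annulus $R/2\le|y|\le2R$, the fast drift is at most $C\varepsilon^{-1}R^{m-1}=C\Lambda^5R$. The quadratic variation grows at rate at most $C\varepsilon^{-1}R^m=C\Lambda^5R^2$.

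Apply the exponential martingale inequality and (19). Outside an event of probability $Ce^{-c\Lambda^2}$, the event $\{\sigma'=\xi_R\}$ implies that $\xi_R+\Lambda^{-7}<\sigma$ and that $Y$ stays in the annulus during $[\xi_R,\xi_R+\Lambda^{-7}]$.

During that interval $|b|\le C/R$ by (15), so $e\cdot h\le-c$. By (5), $D_\varepsilon\ge c\Lambda^{-7}$. We conclude that

$$\mathbb ED_\varepsilon^p\ge c\,\Lambda^{-7p}R^{-k-2\eta}=\varepsilon^{\gamma+2\eta/(2-m)+o(1)}.$$

Since $\eta$ is arbitrary, the proof is complete. ∎
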